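\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\CI}{\mathit{CI}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bb}{\bar{\beta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Optimal Coverage Exponents of Confidence Intervals\\ for Rank Correlations in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
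Asymptotic confidence intervals for rank correlations can undercover severely in time series. We ask how much of this error is unavoidable. For Kendall's tau, Spearman's rho and Goodman-Kruskal's gamma, we construct a randomized two-sided interval and bound its coverage error in finite samples, for all stationary processes and arbitrary ties. If the mixing coefficients satisfy $\beta(h)=O(h^{-a})$ for some $a>1$ and the long-run variance is positive, the interval agrees with the usual one to first order. For every interval with this property, we prove a lower bound on the worst-case error. Both bounds have the form $n\beta(\sqrt n)^2+\beta(n)$, up to rescalings that may diverge arbitrarily slowly. Over the class $\beta(h)\le h^{-a}$, the optimal exponent is therefore $a-1$, whereas that of the existing interval is at most $(a-1)/2$. More generally, for randomized confidence sets whose limiting acceptance rule has Hermite rank $\kappa$, the optimal exponent is $\min\{a,\kappa(a-1)/2\}$.
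\end{abstract}

\section{Introduction}

Rank correlations are attractive summaries of the dependence between two time series. They need no moment conditions and apply to counts and ordinal data. \citet{pww} recently supplied confidence intervals for them under absolute regularity and arbitrary ties, based on a central limit theorem for U-statistics and a heteroscedasticity and autocorrelation consistent (HAC) variance estimator. In their time series simulations, nominal 90\% intervals have coverage as low as 56\% for $n=50$ and 79\% for $n=800$. They single this out as a problem for future research and suggest self-normalization or better bandwidths. Behind it lies a basic question: how accurate can an interval be, if it is to be as short as theirs and only a mixing rate is assumed?

The literature mostly studies particular methods. The block bootstrap improves on the normal approximation under geometric mixing and Cram\'er-type conditions, which exclude discrete data \citep{gk,andrews}. In Gaussian location models, a self-normalized test has size error $O(\log n/n)$ \citep{jansson}, and \citet{lls} derive a size-power frontier for kernel and series tests. For prediction intervals, \citet{bp} give matching bounds on the loss of coverage under absolute regularity. We know of no such result for two-sided confidence intervals.

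We give one for Kendall's $\tau$, Spearman's $\rho$ and Goodman-Kruskal's $\gamma$. First, we construct a randomized interval with one integer tuning parameter $K$. For every stationary process, its coverage differs from the nominal level by at most
\[
4K^4\,n\,\beta(\sqrt n/K^3)^2+K\beta(n/K^2).
\]
If $K\to\infty$ and $K\le\log n$, its endpoints are within $o_\p(n^{-1/2})$ of those of \citet{pww}, under their mixing assumption and a positive long-run variance. Secondly, we show that every interval with this property has a worst-case error of order at least $\min\{1,n\beta(C\sqrt n)^2\}+\beta(Cn)$. This identifies the optimal exponent under polynomial mixing. It also shows that such intervals can have uniformly correct asymptotic coverage if and only if $h\beta(h)\to0$. Thirdly, we determine the optimal exponent for confidence sets with a prescribed limiting acceptance rule.

The square in these bounds is the main point. For the HAC interval, the worst-case error is at least of order $\sqrt n\,\beta(\sqrt n)$, although that interval is symmetric. An error of this type is also unavoidable in each tail of any equally short interval. The two tail errors must therefore be made to cancel, whatever form the dependence takes.

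The construction has several ancestors. It combines a few segment statistics by sign changes, as in \citet{hartigan} and \citet{crs}. \citet{hulc} observed that the convex hull of independent estimators has a coverage error that is quadratic in their median bias, although their interval is longer than the normal one. Our segment statistics come from a recursion related to testing by betting \citep{wsr,star}. For the mean of bounded iid variables, valid intervals of optimal length go back to \citet{rw}, and betting has recently produced randomized intervals with exact coverage \citep{loot}. The lower bound hides rare contamination in the manner of \citet{bs}.

Section~\ref{sec:setup} introduces the setting and Section~\ref{sec:construction} the interval. Section~\ref{sec:two} contains the results for two-sided intervals, Section~\ref{sec:general} treats general confidence sets, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:u} provides a lemma on U-statistics, and Appendix~\ref{app:proofs} all remaining proofs.

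\section{Rank Correlations and Coverage Errors}\label{sec:setup}

\subsection{Fundamental Concepts: Mixing and Kernels}

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with marginal law $F$. We observe $Z_1,\dots,Z_n$. Write $\|P-Q\|=\sup_B|P(B)-Q(B)|$. For $h\ge1$, the mixing coefficient $\beta(h)$ is this distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge h}$ and the product of their laws. We put $\beta(0)=1$ and round non-integer arguments up. We often use the following \emph{decoupling inequality} \citep{eberlein}. If each of $p$ groups of observations begins at least $h$ time points after the previous one ends, then their joint law is within $(p-1)\beta(h)$ of the product of their laws.

The kernels of $\tau$ and $\rho$ have orders $r=2$ and $r=3$:
\[
k^{(\tau)}=\sgn(x_1-x_2)\,\sgn(y_1-y_2),\qquad
k^{(\rho)}=\frac12\sum_{(i,j,l)}\sgn(x_i-x_j)\,\sgn(y_i-y_l),
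\]
where the sum runs over the permutations of $(1,2,3)$. Without ties, $k^{(\rho)}=\pm1$. With ties, it is the average over independent random tie-breakings in the two coordinates, so $|k^{(\rho)}|\le1$.

\begin{definition}[Rank Correlations]
Let $(k,d)$ be $(k^{(\tau)},1)$, $(k^{(\rho)},1)$ or $(k^{(\tau)},|k^{(\tau)}|)$. With independent arguments drawn from $F$, put $\mu=\E[d]$ and $\delta=\E[k]/\mu$. The three choices give $\delta=\tau$, $\rho$ and $\gamma$.
\end{definition}

We always assume $\mu>0$, so that $\delta$ is defined. Note that $|k|\le d\le1$. Let $\widehat\delta$ be the ratio of the U-statistics with kernels $k$ and $d$, where $0/0:=0$. For $\rho$, it differs from the usual estimator by $O(1/n)$, which is immaterial below. The influence function and the long-run variance are
\[
\chi(z)=\frac r\mu\int(k-\delta d)(z,\cdot)\,\mathrm dF^{r-1},\qquad
\sigma^2=\sum_{h\in\mathbb Z}\Cov\big(\chi(Z_0),\chi(Z_h)\big).
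\]

\subsection{Efficiency and Coverage Error}

Fix $\alpha\in(0,1)$. Let $N$ be standard normal with distribution function $\Phi$, and let $z_*=\Phi^{-1}(1-\alpha/2)$.

\begin{assumption}\label{ass}
It holds that $\beta(h)=O(h^{-a})$ for some $a>1$, and $\sigma^2>0$.
\end{assumption}

Since $\beta$ is nonincreasing, the first part is equivalent to the mixing condition in Assumption~2 of \citet{pww}. The second part implies $|\delta|<1$. Under Assumption~\ref{ass}, $\sqrt n(\widehat\delta-\delta)/\sigma$ is asymptotically standard normal, and their HAC estimator $\widehat\sigma$ is consistent (their Propositions~5.2 and~5.4). Their interval $\widehat\delta\pm z_*\widehat\sigma/\sqrt n$ is thus efficient in the following sense.

\begin{definition}[Efficiency]
A sequence of possibly randomized intervals is \emph{efficient} if, for every process satisfying Assumption~\ref{ass}, its endpoints are $\widehat\delta\pm z_*\sigma/\sqrt n+o_\p(n^{-1/2})$.
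\end{definition}

\begin{definition}[Coverage Error]
A \emph{mixing rate} is a nonincreasing function $\bb:\mathbb N\to[0,1]$. For a possibly randomized confidence set $\cC_n$, let
\[
\Err(\cC_n,\bb)=\sup\big|\p(\delta\in\cC_n)-(1-\alpha)\big|,
\]
where the supremum is over all stationary processes with $\beta(h)\le\bb(h)$ for all $h\ge1$. We write $\Err_F$ if the supremum is restricted to processes with marginal law $F$.
\end{definition}

As in the bootstrap literature, both undercoverage and overcoverage count as errors.

\section{Construction of the Confidence Interval}\label{sec:construction}

\subsection{Segments and Blocks}

Choose an integer $K\ge3$ and put
\[
\ell=\lceil n/K^2\rceil,\qquad b=\lceil\sqrt n/K^3\rceil,\qquad m=Kb,\qquad
J=\Big\lfloor\frac{n/(K+1)-\ell}{m+b}\Big\rfloor .
\]
We assume throughout that $J\ge1$. Note that $(K+1)J\le K^2\sqrt n$. Divide the sample into \emph{segments} $0,1,\dots,K$, each followed by $\ell$ unused observations. A segment consists of $J$ \emph{blocks} of length $m$, each followed by $b$ unused observations.

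For a block, let $A$ and $D$ be the averages of $k$ and $d$ over all its $r$-subsets whose time indices differ pairwise by at least $b$. Put
\[
\xi(t)=A-tD,\qquad t\in[-1,1].
\]
This is nonincreasing in $t$, and $|\xi(t)|\le2$. As $k-\delta d$ has mean zero and takes values in $[-1-\delta,1-\delta]$, decoupling gives
\begin{equation}\label{eq:bias}
|\E[\xi(\delta)]|\le2(r-1)\beta(b)\le4\beta(b).
\end{equation}

Segment $0$ only serves to estimate a scale. With sums over its blocks, put $\widetilde\delta=\sum A/\sum D$ and $\widehat\varsigma^{\,2}=J^{-1}\sum\xi(\widetilde\delta)^2$. Define
\[
M=K^{1/4},\qquad
\lambda_j=\min\Big\{\frac1{4M},\ \frac1{\widehat\varsigma\sqrt{j+J/K}}\Big\},\qquad j=1,\dots,J.
\]

\subsection{Segment Statistics}

Let $G$ be the distribution function with density $f(w)\propto\cosh(w/M)^{-M^2}$. This law is symmetric and tends to the standard normal law as $M\to\infty$. Its score $s=-f'/f$ is bounded:
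\[
s(w)=M\tanh(w/M).
\]
For $|x|\le1/(2M)$, the function $G-xf$ has derivative $f(1+xs)\ge f/2$. It is thus again a continuous and strictly increasing distribution function.

In segment $i\ge1$, with block statistics $\xi_1(t),\dots,\xi_J(t)$, draw $W_0\sim G$ independently of everything else. For $j=1,\dots,J$, let $W_j$ be the unique solution of
\begin{equation}\label{eq:recursion}
G(W_j)-\lambda_j\xi_j(t)f(W_j)=G(W_{j-1}).
\end{equation}
The same $W_0$ is used for all $t$. We denote the final value $W_J$ by $W^{(i)}(t)$ and put $\mathbf W(t)=(W^{(1)}(t),\dots,W^{(K)}(t))$. Since $W_j$ increases in $W_{j-1}$ and in $\xi_j(t)$, each $W^{(i)}(t)$ is nonincreasing in $t$.

The recursion serves two purposes. A step with an independent, centered $\xi_j$ preserves the law $G$ exactly, whatever the skewness or discreteness of $\xi_j$. At the same time, $W_J$ approximates the standardized sum of the $\xi_j$.

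\subsection{Combination by Sign Changes}

Let $N_+(t)$ and $N_-(t)$ count the nonempty sets $S\subset\{1,\dots,K\}$ for which $\sum_{i\in S}W^{(i)}(t)$ is nonnegative and nonpositive, respectively. Draw an independent $V$ uniformly from $(0,1)$ and put $j_*=\lfloor\alpha2^{K-1}+V\rfloor$.

\begin{definition}[Confidence Interval]
We define $\CI_n=\{t\in[-1,1]:\ N_+(t)\ge j_*\text{ and }N_-(t)\ge j_*\}$.
\end{definition}

Since $N_+$ is nonincreasing and $N_-$ is nondecreasing, $\CI_n$ is an interval, possibly empty.

\section{Coverage Theory: Two-Sided Intervals}\label{sec:two}

\subsection{Upper Bound}

\begin{theorem}[Coverage and Efficiency]\label{thm:upper}
Let $\delta\in\{\tau,\rho,\gamma\}$.
\begin{enumerate}
\item[(i)] For every stationary process and all $n$ and $K\ge3$ with $J\ge1$,
\[
\big|\p(\delta\in\CI_n)-(1-\alpha)\big|\le4K^4\,n\,\beta(\sqrt n/K^3)^2+K\beta(n/K^2).
\]
\item[(ii)] If $K=K_n\to\infty$ and $K_n\le\log n$ for large $n$, then $\CI_n$ is efficient.
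\end{enumerate}
\end{theorem}

Part (i) does not use Assumption~\ref{ass}. It allows a zero or infinite long-run variance and tie probabilities arbitrarily close to one. The square arises because the two-sided sign-change rule keeps its exact level if one of the $K$ segment statistics is replaced by any nonzero number. An error needs two faulty segments.

\subsection{Lower Bound}

Fix a marginal law $F$ with $\sigma_F^2:=\int\chi^2\,\mathrm dF>0$. Any law with independent, non-constant coordinates will do. Put $g=\chi/\sigma_F$ and $u_0=1/(2\sup|g|)$. For $|u|\le u_0$, let $F_u$ have density $1+ug$ with respect to $F$. For a confidence set $\cC_n$, let $c_n(v)$ be the probability that it contains $\delta(F)$ when the data are iid from $F_{v/\sqrt n}$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\cC_n$ be possibly randomized confidence sets such that $c_n(v)\to c(v)$ for all $v\in\mathbb R$. Then $c$ is smooth. If $c^{(\kappa)}(0)\ne0$ for an integer $\kappa\ge1$, there are $c_0,C,n_0>0$ such that, for all $n\ge n_0$ and all mixing rates $\bb$,
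\[
\Err_F(\cC_n,\bb)\ge c_0\Big(\min\big\{1,\sqrt n\,\bb(C\sqrt n)\big\}^\kappa+\bb(Cn)\Big).
\]
Every efficient interval satisfies the hypotheses with $\kappa=2$.
\end{theorem}

The case $\kappa=2$ also covers all limits $c(v)=\p(|N+v|\le B)$ with an independent $0<B<\infty$, since then $c''(0)=-2\E[B\,\Phi'(B)]<0$. Self-normalized intervals have limits of this form. For each endpoint of an efficient interval, viewed as a one-sided bound of level $1-\alpha/2$, the theorem applies with $\kappa=1$. The accuracy in Theorem~\ref{thm:upper} can therefore not be reached by controlling the two tails separately.

\subsection{Optimal Rates}

\begin{corollary}\label{cor:rates}
Let $\omega_n\to\infty$, however slowly. There is a choice of $K_n$, not depending on $a$ or $\lambda$ below, for which $\CI_n$ is efficient and (i) and (ii) hold for large $n$. Here $\cC_n$ is any efficient interval, and $c_0,C>0$ do not depend on $n$.
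\begin{enumerate}
\item[(i)] If $\bb(h)=h^{-a}$ with $a>1$, then $\Err(\CI_n,\bb)\le\omega_nn^{1-a}$ and $\Err(\cC_n,\bb)\ge c_0n^{1-a}$.
\item[(ii)] If $\bb(h)=e^{-\lambda h}$ with $\lambda>0$, then $\Err(\CI_n,\bb)\le e^{-\sqrt n/\omega_n}$ and $\Err(\cC_n,\bb)\ge e^{-C\sqrt n}$.
\end{enumerate}
Moreover, for a given mixing rate $\bb$, an efficient interval with $\Err(\cC_n,\bb)\to0$ exists if and only if $h\bb(h)\to0$.
\end{corollary}

The last condition is weaker than summability of $\bb$. The next result shows that the exponent of the HAC interval is at most $(a-1)/2$.

\begin{proposition}[HAC Interval]\label{prop:hac}
Let $\cC_n=[\widehat\delta-z_*\widehat\sigma/\sqrt n,\ \widehat\delta+z_*\widehat\sigma/\sqrt n]$, where $\widehat\sigma$ is the estimator of \citet{pww} under their Assumption~3. In particular, its weight function has bounded support and its bandwidth is $o(\sqrt n)$. If $\sigma_F^2>0$, there is $c_0>0$ such that, for large $n$ and all mixing rates $\bb$,
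\[
\Err_F(\cC_n,\bb)\ge c_0\min\{1,\sqrt n\,\bb(\sqrt n)\}.
\]
\end{proposition}

\section{Coverage Theory: General Confidence Sets}\label{sec:general}

We now show that the power $\kappa$ in Theorem~\ref{thm:lower} is the right one in general. Write $T_n(v)=(\sqrt n(\widehat\delta-\delta)-v)/\sigma$, and let $H_j$ be the $j$-th Hermite polynomial.

\begin{definition}[Acceptance Rule]
Let $\psi:\mathbb R\to[0,1]$ be measurable, almost everywhere continuous and not almost everywhere constant, with $\E[\psi(N)]=1-\alpha$. Its \emph{Hermite rank} is the least $\kappa\ge1$ with $\E[\psi(N)H_\kappa(N)]\ne0$. Confidence sets $\cC_n$ have \emph{limiting acceptance rule} $\psi$ if, for every process satisfying Assumption~\ref{ass} and every $v\in\mathbb R$,
\[
\p\big(\delta+v/\sqrt n\in\cC_n\mid Z_1,\dots,Z_n\big)-\psi(T_n(v))\stackrel p\to0 .
\]
\end{definition}

One-sided normal bounds have rank one, and efficient intervals have rank two.

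Give $\{-1,1\}^K$ the uniform distribution, with generic element $\eta$. For a function $q$ on this cube, let $\widehat q(S)=\E[q(\eta)\prod_{i\in S}\eta_i]$. Let $\mathcal G_\kappa$ be the set of $[0,1]$-valued $q$ with $\widehat q(\emptyset)=1-\alpha$ and $\widehat q(S)=0$ for $1\le|S|<\kappa$. This set is compact, convex and nonempty. For $w\in\mathbb R^K$ without zero coordinates, take the $L^2$ projection of
\[
q_w(\eta)=\psi\Big(\sum_i\eta_i|w_i|\Big/\|w\|_2\Big)
\]
onto $\mathcal G_\kappa$, and let $\varphi(w)$ be its value at $\eta=(\sgn\,w_i)_i$. For all other $w$, put $\varphi(w)=1-\alpha$. Define $\cC_n^\psi=\{t\in[-1,1]:V\le\varphi(\mathbf W(t))\}$.

\begin{theorem}[General Acceptance Rules]\label{thm:general}
Let $\psi$ have Hermite rank $\kappa$.
\begin{enumerate}
\item[(i)] For every stationary process and all $n$ and $K\ge3$ with $J\ge1$,
\[
\big|\p(\delta\in\cC^\psi_n)-(1-\alpha)\big|\le\big(2K^2\sqrt n\,\beta(\sqrt n/K^3)\big)^\kappa+K\beta(n/K^2).
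\]
\item[(ii)] For $K_n$ as in Theorem~\ref{thm:upper}(ii), $\cC_n^\psi$ has limiting acceptance rule $\psi$.
\item[(iii)] All confidence sets with limiting acceptance rule $\psi$ obey the bound of Theorem~\ref{thm:lower} with this $\kappa$.
\end{enumerate}
In particular, for $\bb(h)=h^{-a}$ with $a>1$, the best coverage error attainable with rule $\psi$ is
\[
n^{-\min\{a,\ \kappa(a-1)/2\}+o(1)}.
\]
\end{theorem}

The sets $\cC_n^\psi$ need not be intervals, and the rule $\psi$ describes them only near $\delta$. Ranks above two are mainly of theoretical interest, since every symmetric rule that is nonincreasing in the absolute value of its argument has rank two.

\section{Conclusion}\label{sec:conclusion}

For efficient two-sided intervals for $\tau$, $\rho$ and $\gamma$, the unavoidable coverage error is governed by the dependence at lags of order $\sqrt n$ and beyond. Dependence at much shorter lags, skewness and ties can be removed exactly by a randomized procedure. Under polynomial mixing with $a>1$, one interval attains the optimal exponent $a-1$ without knowledge of $a$.

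Several questions remain. We do not know whether the factor $\omega_n$ in Corollary~\ref{cor:rates}(i) can be dropped. Kendall's $\tau_b$ and grade correlation are not covered, because their denominators are square roots. Finally, the block lengths were chosen to keep the proofs short. Our bound is not informative for short and strongly persistent series such as those simulated by \citet{pww}, and we make no claim about numerical performance there.

\appendix
\numberwithin{equation}{section}

\section{U-Statistics with Gaps under Weak Dependence}\label{app:u}

Suppose that $\sum_h\beta(h)<\infty$. For a bounded function $p$, the autocovariances of $p(Z_i)$ are $O(\beta(h))$. Hence, for all real weights $w_i$,
\begin{equation}\label{eq:weights}
\Var\Big(\sum_iw_ip(Z_i)\Big)=O\Big(\sum_iw_i^2\Big).
\end{equation}
The next lemma adapts an argument of \citet{yoshihara}.

\begin{lemma}\label{lem:u}
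Let $p$ be a bounded symmetric kernel of order $r$, with mean $\theta$ and Hoeffding components $p_1,\dots,p_r$ under $F$. Let $U$ be its average over the $r$-subsets of $\{1,\dots,m\}$ whose elements differ pairwise by at least $b\ge1$. If $\sum_h\beta(h)<\infty$ and $b/m\to0$, then
\[
\E\Big[\Big(U-\theta-\frac rm\sum_{i=1}^mp_1(Z_i)\Big)^2\Big]=o(1/m).
\]
\end{lemma}

\begin{proof}
We have $U-\theta=\sum_{1\le|I|\le r}w_Ip_{|I|}(Z_I)$, where $w_I$ is the fraction of admissible subsets that contain $I$. Uniformly, $w_I=O(m^{-|I|})$ and $w_{\{i\}}=(r/m)(1+O(b/m))$. By \eqref{eq:weights}, replacing $w_{\{i\}}$ by $r/m$ costs $o(1/m)$ in mean square.

Let $|I|=|I'|=j\ge2$. Sort the $2j$ indices with multiplicity, and let $h$ be the larger of the first and the last gap. If $h\ge1$, replace the corresponding extreme observation by an independent copy. This changes $\E[p_j(Z_I)p_j(Z_{I'})]$ by $O(\beta(h))$ and makes it zero, since $p_j$ is degenerate. So the expectation is $O(\beta(h))$, which is also true for $h=0$. There are $O((h+1)m^{2j-2})$ pairs $(I,I')$ with a given $h$. The terms of order $j$ thus have mean square $O(m^{-2}\sum_{h\le m}(h+1)\beta(h))$, which is $o(1/m)$ by Kronecker's lemma.
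\end{proof}

Taking $b=1$, $m=n$ and the kernels $k-\delta d$ and $d$ gives
\begin{equation}\label{eq:linear}
\widehat\delta-\delta=\frac1n\sum_{i=1}^n\chi(Z_i)+o_\p(n^{-1/2}).
\end{equation}

\section{Proofs and Additional Lemmas}\label{app:proofs}

\subsection{Finite-Sample Coverage}

We identify $G$ with its law. Call $\varphi:\mathbb R^K\to[0,1]$ \emph{$\kappa$-resilient} if the following holds. Whenever fewer than $\kappa$ coordinates (possibly none) are fixed at nonzero values and the others are iid from $G$, the mean of $\varphi$ is $1-\alpha$.

\begin{lemma}\label{lem:resilient}
If $\varphi$ is $\kappa$-resilient, then for every stationary process
\[
\big|\E[\varphi(\mathbf W(\delta))]-(1-\alpha)\big|\le\big(2KJ\beta(b)\big)^\kappa+K\beta(\ell).
\]
\end{lemma}

\begin{proof}
At a cost of $K\beta(\ell)$, we may take the $K+1$ segments to be independent. Condition on segment $0$. The $\lambda_j$ are then fixed, and the $W^{(i)}(\delta)$ are iid with some law $\nu$. This law has no atoms, since $W_J$ is strictly increasing in $W_0$.

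We first show that $\varepsilon:=\|\nu-G\|\le2J\beta(b)$. At a cost of $(J-1)\beta(b)$, take the blocks of the segment to be independent. Each step of \eqref{eq:recursion} is then a Markov kernel. If $W_{j-1}\sim G$, then given $\xi_j$ the variable $W_j$ has distribution function $G-\lambda_j\xi_jf$. So the kernel maps $G$ to the law with density $f(1+\lambda_j\E[\xi(\delta)]s)$. By \eqref{eq:bias}, this law is within $\frac12\lambda_jM\cdot4\beta(b)\le\beta(b)/2$ of $G$. Markov kernels do not increase distances, so the $J$ steps contribute at most $J\beta(b)/2$. This proves the bound on $\varepsilon$.

Put $\Delta=\nu-G$ and $P(x)=\int\varphi\,\mathrm d(G+x\Delta)^{\otimes K}$ for $x\in[0,1]$. The signed measure $\Delta$ has total mass zero and no atom at zero. Resilience therefore gives $P(0)=1-\alpha$ and $P^{(j)}(0)=0$ for $1\le j<\kappa$. The derivative $P^{(\kappa)}(x)$ is a sum of at most $K^\kappa$ integrals of $\varphi$ against signed measures of total mass zero and total variation norm $(2\varepsilon)^\kappa$. Each is at most $(2\varepsilon)^\kappa/2$ in absolute value. By Taylor's theorem,
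\[
|P(1)-(1-\alpha)|\le\frac{2^{\kappa-1}}{\kappa!}(K\varepsilon)^\kappa\le(K\varepsilon)^\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:upper}(i) and \ref{thm:general}(i)]
Since $KJ\le K^2\sqrt n$, it suffices to check resilience.

For $\CI_n$, let $\varphi(w)$ be the probability over $V$ that $N_+\ge j_*$ and $N_-\ge j_*$ when $\mathbf W=w$. Suppose that the $2^K$ sums $\sum_i\pm w_i$ are distinct. Then $N_++N_-=2^K-1$, and $N_-$ is the number of these sums that exceed $\sum_iw_i$. If the signs of the $w_i$ are made uniformly random, $N_-$ is thus uniform on $\{0,\dots,2^K-1\}$. Since $j_*\le2^{K-1}$, the events $N_+<j_*$ and $N_-<j_*$ are disjoint. The average of $\varphi$ over all signs is therefore $1-2\E[j_*]/2^K=1-\alpha$.

Now fix one coordinate at $w\ne0$, let the others be iid from $G$, and call the resulting mean $\bar\varphi(w)$. The signed sums are almost surely distinct, and $G$ is symmetric. Hence $(\bar\varphi(w)+\bar\varphi(-w))/2=1-\alpha$. Changing all signs swaps $N_+$ and $N_-$ and leaves $\varphi$ unchanged, so $\bar\varphi(w)=\bar\varphi(-w)$. Thus $\varphi$ is $2$-resilient.

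For $\cC_n^\psi$, fix the coordinates in a set $I$ with $|I|<\kappa$ and condition on all absolute values. The remaining signs are uniform. Averaging any $q\in\mathcal G_\kappa$ over them gives $\sum_{S\subset I}\widehat q(S)\prod_{i\in S}\eta_i=1-\alpha$. Thus $\varphi$ is $\kappa$-resilient.
\end{proof}

\subsection{Efficiency}

\begin{lemma}\label{lem:track}
Let Assumption~\ref{ass} hold, and let $K\to\infty$ with $K\le\log n$. Fix $v$ and write $\mathbf W=\mathbf W(\delta+v/\sqrt n)$. Then the law of $\mathbf W$ is contiguous to $G^{\otimes K}$, and
\[
\frac{\sum_iW^{(i)}}{\|\mathbf W\|_2}=T_n(v)+o_\p(1),\qquad
\frac{\max_i|W^{(i)}|}{\|\mathbf W\|_2}\stackrel p\to0.
\]
\end{lemma}

\begin{proof}
We have $m\sim\sqrt n/K^2$, $J\sim K\sqrt n$, $KJm\sim n$ and $K^2\sqrt n\,\beta(b)\to0$. By decoupling, the joint law of all blocks is within $o(1)$ of the law $\p^*$ under which they are independent. Also, $e^{-w^2/2}\le\cosh(w/M)^{-M^2}\le1/\cosh w$ for $M\ge1$. So each moment of $G$ is bounded in $n$, and the variance of $G$ tends to one.

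\emph{Step 1: block moments and scale.} Write $\xi=\xi(\delta+v/\sqrt n)$, $e=\E[\xi]$ and $\varsigma^2=\Var(\xi)$. Let $\bar\chi$ be the average of $\chi$ over the block. Lemma~\ref{lem:u} gives $\E[(\xi(\delta)-\mu\bar\chi)^2]=o(1/m)$ and $\E[(D-\mu)^2]=O(1/m)$. Together with \eqref{eq:bias}, this yields
\begin{equation}\label{eq:moments}
\Var(\xi-\mu\bar\chi)=o(1/m),\qquad
\varsigma^2\sim\E[\xi(\delta)^2]\sim\frac{\mu^2\sigma^2}m,\qquad
\sqrt n\,e\to-\mu v.
\end{equation}
Under $\p^*$, we have $\widetilde\delta-\delta=O_\p((mJ)^{-1/2}+\beta(b))=o_\p(\varsigma)$. As $|\xi(\delta)|\le2$, the average of $\xi(\delta)^2/\varsigma^2$ over segment $0$ has variance $O(1/(J\varsigma^2))=O(K^{-3})$. Hence $\widehat\varsigma/\varsigma\stackrel p\to1$. Segment $0$ is independent of the others, so we may treat $\widehat\varsigma$ as a deterministic sequence with $\widehat\varsigma\sim\varsigma$. Put $n_j=j+J/K$. Then
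\begin{equation}\label{eq:small}
\varsigma^2n_0\sim\mu^2\sigma^2K^2,
\end{equation}
and so $\lambda_j=1/(\widehat\varsigma\sqrt{n_j})$ for all $j$ once $n$ is large.

\emph{Step 2: centering.} Put $y=e(\xi-e)/\varsigma^2$. Then $\E[y]=0$, $\E[y^2]=O(m/n)$ and $\sup|y|=O(K^{-2})$. Define $\Q$ by giving each block of segments $1,\dots,K$ the density $1-y$ relative to $\p^*$. Then $\E_\Q[\xi]=0$ and $\E_\Q[\xi^2]\sim\varsigma^2$. Moreover,
\[
\E_\Q\big[(\mathrm d\p^*/\mathrm d\Q)^2\big]=\big(\E[1/(1-y)]\big)^{KJ}\le\big(1+2\E[y^2]\big)^{KJ}=O(1),
\]
so $\p^*$ is contiguous to $\Q$. Under $\Q$, every $W_j$ in \eqref{eq:recursion} has law $G$, and $\mathbf W\sim G^{\otimes K}$. This proves the contiguity claim. It also shows that $\|\mathbf W\|_2^2/K\to1$ and $\max_i|W^{(i)}|/\sqrt K\to0$ in probability.

\emph{Step 3: one segment under $\Q$.} For fixed $w$ and $|x|\le1/(2M)$, let $w_x$ solve $G(w_x)-xf(w_x)=G(w)$. Implicit differentiation gives $\partial_xw_x=1/(1+xs(w_x))$. Since $|s|\le M$ and $|s'|\le1$, we get $|w_x-w|\le2|x|$ and $\partial_xw_x=1-xs(w)+O(M^2x^2)$. Hence, uniformly in $w$,
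\[
w_x=w+x-\tfrac12x^2s(w)+O(M^2|x|^3).
\]
With $x=\lambda_j\xi_j$, it follows that
\begin{align*}
\sqrt{n_j}\,W_j-\sqrt{n_{j-1}}\,W_{j-1}
={}&\frac{\xi_j}{\widehat\varsigma}
+\frac{W_{j-1}-s(W_{j-1})\E_\Q[\xi^2]/\widehat\varsigma^{\,2}}{2\sqrt{n_j}}
-\frac{(\xi_j^2-\E_\Q[\xi^2])\,s(W_{j-1})}{2\widehat\varsigma^{\,2}\sqrt{n_j}}\\
&+O\Big(\frac{M^2|\xi_j|^3}{\varsigma^3n_j}+\frac{|W_{j-1}|}{n_j^{3/2}}\Big).
\end{align*}
We sum over $j\le J$, using $\sum_jn_j^{-1/2}\le2\sqrt J$, $|\xi_j|\le2$ and \eqref{eq:small}. The second term has $L^1$ norm $o(n_j^{-1/2})$ uniformly in $j$, because $|w-s(w)|\le|w|^3/M^2$ and $|s(w)|\le|w|$. The third terms are martingale differences, and their sum has variance $O(J/(\varsigma^2n_0))=o(J)$. The remainder has $L^1$ norm $O((M^2/K+1/n_0)\,n_j^{-1/2})=o(n_j^{-1/2})$. Finally, $n_0=o(J)$ and $n_J\sim J$. Therefore
\[
W_J-\frac1{\varsigma\sqrt J}\sum_{j=1}^J\xi_j\to0\quad\text{in }L^1(\Q).
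\]
Both terms have bounded fourth moments, since $\E_\Q[\xi^4]/(J\varsigma^4)\to0$. So the convergence also holds in $L^2(\Q)$.

\emph{Step 4: all segments.} Under $\Q$, the $K$ differences from Step 3 are iid and have mean exactly zero. Hence
\[
K^{-1/2}\sum_iW^{(i)}=\sqrt{KJ}\,\bar\xi/\varsigma+o_\p(1),
\]
where $\bar\xi$ is the average over all $KJ$ blocks. By contiguity, this holds under $\p^*$ too. Let $\widetilde\chi$ be the average of $\chi$ over the observations in these blocks. By \eqref{eq:moments} and independence, the right-hand side equals $(\sqrt n\,\widetilde\chi-v)/\sigma+o_\p(1)$ under $\p^*$. These statements involve only the blocks and the auxiliary draws, so they hold under the true law as well. There, \eqref{eq:weights} shows that $\widetilde\chi-n^{-1}\sum_i\chi(Z_i)$ has variance $O(1/(KJm)-1/n)=o(1/n)$. Now \eqref{eq:linear} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
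Let $t=\delta+v/\sqrt n$. Given $\mathbf W$, the ratio $(N_-(t)+1)/2^K$ is the probability that $\sum_i\eta_iW^{(i)}\ge\sum_iW^{(i)}$ for uniform signs $\eta$. By Lemma~\ref{lem:track} and the Berry--Esseen theorem, it equals $1-\Phi(T_n(v))+o_\p(1)$. Also, $j_*/2^K\to\alpha/2$, and $T_n(v)$ has a continuous limit law. So the events $N_-(t)\ge j_*$ and $t\ge\widehat\delta-z_*\sigma/\sqrt n$ differ with probability tending to zero. The same holds for $N_+(t)\ge j_*$ and $t\le\widehat\delta+z_*\sigma/\sqrt n$. Apply this to a finite grid of values $v$. Since $N_\pm$ are monotone, $\sqrt n(\widehat\delta-\delta)$ is tight, and the grid can be arbitrarily long and fine, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Let $x_i=|w_i|/\|w\|_2$. We first show that the $L^2$ distance from $q_w$ to $\mathcal G_\kappa$ tends to zero as $\max_ix_i\to0$. Put $\psi_0=\psi-(1-\alpha)$ and $q_0=q_w-(1-\alpha)$. Let $p$ be the part of $q_0$ of degree less than $\kappa$.

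Let $\psi_1$ be smooth with compact support, and let $|S|=j<\kappa$. The coefficient of $\psi_1(\sum_ix_i\eta_i)$ at $S$ is
\[
\prod_{i\in S}x_i\cdot\E\Big[\psi_1^{(j)}\Big(\sum_{i\notin S}x_i\eta_i+\sum_{i\in S}x_iU_i\Big)\Big]
=\prod_{i\in S}x_i\cdot\big(\E[\psi_1(N)H_j(N)]+o(1)\big),
\]
uniformly in $S$, where the $U_i$ are independent and uniform on $[-1,1]$. We have $\sum_{|S|=j}\prod_{i\in S}x_i^2\le1$ and $\E[\psi_0(N)H_j(N)]=0$. By the central limit theorem, the $L^2$ norm of $(\psi_0-\psi_1)(\sum_ix_i\eta_i)$ tends to $\|(\psi_0-\psi_1)(N)\|_2$. Hence $\limsup\|p\|_2$ is at most this last norm times a constant depending only on $\kappa$. As $\psi_1$ is arbitrary, $\|p\|_2\to0$.

Every function $q$ of degree at most $\kappa$ on the cube satisfies $\|q\|_2\le e^\kappa\|q\|_1$ \citep[Theorem~9.22]{od}. So, on the functions of degree less than $\kappa$ with the $L^1$ norm, the functional $q\mapsto\E[q_0q]$ has norm at most $\varepsilon:=e^\kappa\|p\|_2$. By the Hahn--Banach theorem, there is $q_1$ with $\sup|q_1|\le\varepsilon$ that has the same coefficients of degree less than $\kappa$ as $q_0$. The function
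\[
1-\alpha+\frac{q_0-q_1}{1+\varepsilon/\min\{\alpha,1-\alpha\}}
\]
belongs to $\mathcal G_\kappa$ and is within $O(\varepsilon)$ of $q_w$, as required.

Under $G^{\otimes K}$, the signs are uniform given the absolute values. Hence $\varphi(\mathbf W)-\psi(\sum_iW^{(i)}/\|\mathbf W\|_2)\to0$ in probability. By Lemma~\ref{lem:track}, this holds under the true law as well. Since $\psi$ is almost everywhere continuous and $T_n(v)$ is asymptotically normal, $\varphi(\mathbf W)-\psi(T_n(v))\to0$ in probability, and thus in $L^1$. It remains to take conditional expectations given the data.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:general}(iii)]
\emph{Step 1: derivatives.} Suppose that $n'\le n$ observations are iid from $F_u$, with $u=v/\sqrt n$ and $|u|\le u_0$. Suppose that all other variables are independent of them and have a law free of $v$. The $j$-th derivative in $v$ of the probability of an event is the expectation of its indicator times
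\[
j!\,n^{-j/2}\sum_{|I|=j}\prod_{i\in I}\frac{g(Z_i)}{1+ug(Z_i)},
\]
where $I$ ranges over subsets of the $n'$ indices. The factors are independent and centered, with variance at most $2$. So the products are orthogonal, and the derivative is at most $(2^jj!)^{1/2}$ in absolute value. By the Arzel\`a--Ascoli theorem, $c$ is smooth and $c_n^{(j)}(0)\to c^{(j)}(0)$ for all $j$.

\emph{Step 2: burst processes.} Place independent Poisson numbers of \emph{starts}, with mean $\pi$, at the integers. Call time $i$ \emph{affected} if there is a start in $(i-L,i]$. This has probability $1-e^{-\pi L}$. Given the starts, draw the $Z_i$ independently, from one law at affected times and from another law otherwise. The resulting process is stationary, and $\beta(h)=0$ for $h\ge L$. For $1\le h<L$, generate a second future $(Z_i)_{i\ge h}$ in which the starts in $(h-L,0]$ are replaced by independent copies. It is independent of the past, and it differs from the true future with probability at most $2\pi L$. Hence
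\begin{equation}\label{eq:class}
2\pi L\le\bb(L)\quad\text{implies}\quad\beta(h)\le\bb(h)\text{ for all }h\ge1.
\end{equation}
The same is true if the integers carry iid marks and the law at an affected time depends on the mark at the latest start.

\emph{Step 3: bursts of length $C\sqrt n$.} Let $C\ge1$ and $L=\lceil C\sqrt n\rceil$, with $n$ large. For $v\in[0,1]$, use $F_{-u_0}$ at affected times and $F_{v/\sqrt n}$ otherwise, and define $\pi$ by
\[
\pi L=\log\Big(1+\frac v{u_0\sqrt n}\Big).
\]
Then $(1-e^{-\pi L})u_0=e^{-\pi L}v/\sqrt n$, so the marginal law is exactly $F$. The number of starts that affect the sample is Poisson with mean $\Lambda(v)=(n+L-1)\pi$. Let $R_j(v)$ be the probability that $\delta(F)\in\cC_n$ given $j$ such starts, so that $R_0=c_n$. The coverage probability is
\[
\widetilde R(v)=R(v,\Lambda(v)),\qquad\text{where}\quad
R(v,\Lambda)=\sum_{j\ge0}e^{-\Lambda}\frac{\Lambda^j}{j!}R_j(v).
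\]
Given their number, the starts have a law free of $v$, so Step 1 applies to each $R_j$. Differentiating in $\Lambda$ replaces $R_j$ by $R_{j+1}-R_j$. Hence $|\partial_v^i\partial_\Lambda^jR|\le2^j(2^ii!)^{1/2}$. On $[0,1]$, the function $\Lambda$ and its first $\kappa$ derivatives are $O(1/C)$. By the chain rule,
\[
\widetilde R^{(\kappa)}(v)=c_n^{(\kappa)}(0)+O(v+1/C),
\]
with constants depending only on $\kappa$ and $u_0$. We can thus fix $C$ and $v_0\in(0,1]$ such that $|\widetilde R^{(\kappa)}|\ge|c^{(\kappa)}(0)|/2$ on $[0,v_0]$ for large $n$.

Put $v_1=\min\{v_0,u_0\sqrt n\,\bb(L)/2\}$. By \eqref{eq:class}, $|\widetilde R-(1-\alpha)|\le\Err_F(\cC_n,\bb)$ on $[0,v_1]$. Apply the mean value theorem to the $\kappa$-th finite difference of $\widetilde R$ with step $v_1/\kappa$. This gives
\[
2^\kappa\,\Err_F(\cC_n,\bb)\ge(v_1/\kappa)^\kappa\,|c^{(\kappa)}(0)|/2,
\]
which is the first term of the bound.

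\emph{Step 4: bursts of length $Cn$.} The function $c$ is bounded and not constant, so it is not affine. Hence there are $v_-<0<v_+$ at which $(c(v)-c(0))/v$ takes different values. The centered random variable $\Upsilon$ with values $v_\pm$ then satisfies $\varepsilon:=|\E[c(\Upsilon)]-c(0)|>0$.

Let $C\ge24/\varepsilon$, $L=\lceil Cn\rceil$ and $x=\pi L=\bb(L)/2$. Use iid marks distributed as $\Upsilon$. At affected times, draw from $F_{\Upsilon/\sqrt n}$ with the mark at the latest start. At other times, draw from $F$. The marginal law is $F$, and \eqref{eq:class} applies. With probability at least $1-2x/C$, there is no start in $(1-L,n-L]\cup(1,n]$. On this event, either no observation is affected, or all are affected and share one mark. The second case has probability at least $1-e^{-x}-2x/C\ge x/2-2x/C$. For large $n$, the coverage probability thus differs from $c_n(0)$ by at least
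\[
\Big(\frac x2-\frac{2x}C\Big)\frac\varepsilon2-\frac{2x}C\ge\frac{x\varepsilon}8.
\]
As $c_n(0)$ is the coverage under iid sampling from $F$, we get $\Err_F(\cC_n,\bb)\ge\varepsilon\bb(L)/32$. Averaging the bounds of Steps 3 and 4, with the larger of the two constants $C$, proves the inequality in Theorem~\ref{thm:lower}.

\emph{Step 5: acceptance rules.} Let $\cC_n$ have limiting acceptance rule $\psi$. The likelihood ratio of $F_{v/\sqrt n}^{\otimes n}$ to $F^{\otimes n}$ has second moment at most $e^{v^2}$, so the former sequence is contiguous to the latter. By \eqref{eq:linear} and the central limit theorem, $\sqrt n(\widehat\delta-\delta(F))/\sigma_F$ converges in law to $N+v$ under $F_{v/\sqrt n}^{\otimes n}$. Hence $c(v)=\E[\psi(N+v)]$ and $c^{(j)}(0)=\E[\psi(N)H_j(N)]$. This proves Theorem~\ref{thm:general}(iii). An efficient interval has the indicator of $[-z_*,z_*]$ as its rule, and then $c''(0)=-2z_*\Phi'(z_*)\ne0$. The exponent in Theorem~\ref{thm:general} follows from its parts (i)--(iii) with $K=\lfloor\log n\rfloor$.
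\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Take $K_n=\lfloor\min\{\log n,\log\omega_n\}\rfloor$ for large $n$. The bound of Theorem~\ref{thm:upper}(i) is at most $5K^{4+6a}n^{1-a}$ in case (i). In case (ii), it is eventually at most $\exp(-\lambda\sqrt n/K^3)$. Every power of $K_n$ is $o(\omega_n)$, which gives the upper bounds. The lower bounds follow from Theorem~\ref{thm:lower} with $\kappa=2$.

If $h\bb(h)\to0$, the bound of Theorem~\ref{thm:upper}(i) with $\beta=\bb$ tends to zero for each fixed $K$. It therefore also does so for some $K_n\to\infty$ with $K_n\le\log n$. Conversely, if an efficient interval has $\Err(\cC_n,\bb)\to0$, then $\sqrt n\,\bb(C\sqrt n)\to0$ by Theorem~\ref{thm:lower}. As $\lceil C\sqrt n\rceil$ takes all large integer values, $h\bb(h)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hac}]
Use the processes of Step 3 above with $L=\lceil\sqrt n\rceil$. Then
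\[
\widetilde R'(0)=c_n'(0)+\Lambda'(0)\big(R_1(0)-R_0(0)\big).
\]
Here $\Lambda'(0)\to1/u_0$. By efficiency, $c_n'(0)\to0$ and $R_0(0)\to1-\alpha$.

With probability tending to one, a single start replaces exactly $L$ observations $Z_i$ of an iid sample from $F$ by independent draws $Z_i'$ from $F_{-u_0}$. In a U-statistic with bounded kernel $p$ of mean $\theta$, the subsets containing two or more replaced positions have total weight $O(L^2/n^2)=O(1/n)$. The average of $p(z,\cdot)$ over the untouched observations is $\theta+p_1(z)+O(n^{-1/2})$ in $L^2$, uniformly in $z$. So $\widehat\delta$ changes by
\[
\frac1n\sum_{i\text{ replaced}}\big(\chi(Z_i')-\chi(Z_i)\big)+o_\p(n^{-1/2})
=-\frac{u_0\sigma_F}{\sqrt n}+o_\p(n^{-1/2}).
\]
The estimator $\widehat\sigma^2$ is a continuous function of U-statistics and of sums of $o(\sqrt n)$ sample covariances of estimated Hoeffding components, with weights bounded by one. These components are bounded and change uniformly by $O(L/n)$. Each sample covariance therefore changes by $O(n^{-1/2})$, and $\widehat\sigma$ remains consistent for $\sigma_F$.

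It follows that $R_1(0)\to\p(|N-u_0|\le z_*)<1-\alpha$, so $\widetilde R'(0)$ has a negative limit. Since $\widetilde R''$ is bounded uniformly in $n$, $|\widetilde R'|$ is bounded away from zero on some fixed interval $[0,v_0]$ for large $n$. The finite-difference argument of Step 3 with $\kappa=1$ completes the proof.
\end{proof}

\end{document}
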